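# Estimation of all parameters in the multidimensional fractional and Hermite Ornstein–Uhlenbeck model at a fixed time step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the solution of $dX_t=-\Theta X_t\,dt+\sigma\,dZ_t$ in $\mathbb R^d$ is sampled with an arbitrary fixed step $h$. The components of $Z$ are independent fractional Brownian motions or, more generally, Hermite processes of unknown order $q$, with Hurst parameter $H\ne1/2$. We construct a generalized moment estimator of the full matrix $\Theta$, of $H$ and of $\sigma\sigma^\top$. Under Kalman's rank condition, which is necessary, it is strongly consistent and asymptotically normal at the optimal rate $\sqrt n$. This extends the theorem of Haress and Hu, where $d=q=1$ and $H<3/4$, and needs no invertibility hypothesis. In particular, the aliasing that hides the drift matrix when $H=1/2$ is absent for every other $H$. As $H\to1/2$, it can be resolved exactly when $n(H-1/2)^2\to\infty$.

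*Keywords:* fractional Ornstein–Uhlenbeck process, Hermite process, parameter estimation, aliasing, Malliavin calculus, central limit theorem.

## 1. Introduction

We study the Langevin equation
$$dX_t=-\Theta X_t\,dt+\sigma\,dZ_t,\qquad X_0=0,\tag{1.1}$$
where $\Theta$ is a $d\times d$ matrix whose eigenvalues have positive real parts and $\sigma$ is a $d\times r$ matrix. The components of $Z$ are independent standard Hermite processes of order $q$ and Hurst parameter $H$. For $q=1$ they are fractional Brownian motions and $H\in(0,1)$. For $q\ge2$ they are not Gaussian and $H\in(1/2,1)$. From $X_h,X_{2h},\dots$, with $h>0$ fixed, we wish to recover $\Theta$, $H$ and $Q=\sigma\sigma^\top$ together, without knowing $q$ or $r$.

The closest earlier works are the following.

1. For $d=q=1$, Haress and Hu [8] match three sample covariances to their limits. They obtain strong consistency and, for $H\in(0,\frac12)\cup(\frac12,\frac34)$, a central limit theorem. They assume that the moment equations have a unique solution and examine the Jacobian numerically. Haress and Richard [9] prove identifiability from such moments when $h$ is small and one parameter is known.
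2. Still for $d=q=1$, the maximum likelihood estimator is asymptotically normal and efficient without the restriction $H<3/4$; see [17, 20].
3. For $d\ge2$ and $H=1/2$, different drift matrices can produce the same sampled process. This is the aliasing problem of Phillips [15]. Tsai and Chan [18] observed that long memory removes aliasing in scalar continuous-time ARMA models. Multivariate fractional models have been studied with diagonal drift [6] or from a continuous record [21].
4. For $d=1$ and $q\ge2$, Nourdin and Tran [13] estimate the drift from a continuous record of length $T$, the other parameters being known. Their rate is $T^{(2-2H)/q}$ and their limit is a Rosenblatt law. The estimators of $H$ in [2, 3] need a step tending to zero.

Our only assumption is
$$H\neq\tfrac12\qquad\text{and}\qquad \operatorname{rank}\,[\sigma,\Theta\sigma,\dots,\Theta^{d-1}\sigma]=d.\tag{A}$$
Under (A), we give an estimator of $(\Theta,H,Q)$ that is strongly consistent and $\sqrt n$-asymptotically normal for all $d$, $q$ and $h$ (Theorems 3.3 and 4.2). No compact parameter set is needed. Theorem 4.4 shows that the rate is optimal and that, for $d\ge2$, neither part of (A) can be dropped. The advance over the likelihood results lies in the cases $d\ge2$, already for fractional Brownian noise, and $q\ge2$.

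There are two obstacles. The first is to show that finitely many covariances determine the parameters. We apply a finite filter that removes the exponential part of the covariance. What remains is a Laplace transform that carries the factor $2H-1$ and involves $\Theta$ itself, not only $e^{-h\Theta}$. A count of sign changes then gives injectivity.

The second is that sample covariances converge more slowly than $n^{-1/2}$ when $q\ge2$ or $H\ge3/4$. We show that their slow part is a sum of $q$ covariance functions of the same model, with larger Hurst parameters and random diffusion matrices. We fit these matrices as nuisance parameters. Cancelling one slow term is an idea found in Hosking [10], for linear processes, and in Tudor and Viens [19], for the Rosenblatt process with $H<2/3$.

Section 2 collects the tools. Section 3 builds the estimators and proves consistency. Section 4 contains the central limit theorem and its sharpness. The chaos estimates, the injectivity of the moment map and the proof of sharpness are in Appendices A, B and C.

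## 2. Preliminaries

By self-similarity, $(X_{ht})$ solves (1.1) with $h\Theta$ and $h^H\sigma$ in place of $\Theta$ and $\sigma$. This smooth change of parameters preserves (A), so **we take $h=1$**. For general $h$, one replaces an estimate $(\tilde\Theta,\tilde H,\tilde Q)$ by $(\tilde\Theta/h,\tilde H,h^{-2\tilde H}\tilde Q)$ and applies the delta method.

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|_2$ for the norm of $L^2(\Omega)$. The columns of $\sigma$ are $\sigma_1,\dots,\sigma_r$.

Let $W$ be a two-sided Brownian motion in $\mathbb R^r$ and $\mathcal H=L^2(\mathbb R;\mathbb R^r)$. Denote by $I_p$, $D$ and $\delta$ the multiple integral, the Malliavin derivative and the divergence. For $H>1/2$ put
$$\beta=\frac{2-2H}{q},\qquad \alpha=\frac{1-\beta}2,\qquad \kappa^2=\frac{H(2H-1)}{q!},\qquad \varphi(u)=b_0u_+^{\alpha-1},$$
where $b_0>0$ is chosen so that $\int\varphi(u)\varphi(u+t)\,du=|t|^{-\beta}$. Let $\varphi^l_s\in\mathcal H$ have $l$-th component $\varphi(s-\cdot)$ and all other components zero. The Hermite processes and their Wiener integrals are given by (see [13, Section 2])
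$$\int g(s)\,dZ^l_s=\kappa I_q\Big(\int g(s)(\varphi^l_s)^{\otimes q}ds\Big).\tag{2.1}$$
For every $q$, the process $Z^l$ has the covariance of fractional Brownian motion.

**Proposition 2.1.** *The following facts are known.*

1. *([14, Proposition 1.1.3]) For symmetric $f,g$, $\ I_q(f)I_q(g)=\sum_{m=0}^q(q-m)!\binom qm^2I_{2m}(f\otimes_{q-m}g)$.*
2. *([11, Theorems 5.10 and 6.7]) On the sum of the chaoses of order at most $2q$, all $L^p$ norms with $p<\infty$ are equivalent, and $\mathbb P(|F|>t\|F\|_2)\le\exp(-c_qt^{1/q})$ for $t\ge2$.*
3. *([5] and $L^2$ approximation) If $F\ne0$ lies in the second chaos, then $\mathbb P(|F|\le t\|F\|_2)\le C\sqrt t$ with $C$ absolute.*
4. *([1, Theorem 4]) Let $(G_k)$ be a centered stationary Gaussian vector sequence with square summable covariances, and let $g$ be a quadratic form. Then $n^{-1/2}\sum_{k\le n}(g(G_k)-\mathbb Eg(G_0))$ converges in law to $N(0,\sum_{k\in\mathbb Z}\operatorname{Cov}(g(G_0),g(G_k)))$.*
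5. *([14, Proposition 1.3.1]) For $F\in\mathbb D^{1,2}$ and $u\in\mathbb D^{1,2}(\mathcal H)$, we have $\mathbb E\langle DF,u\rangle=\mathbb E[F\delta(u)]$ and $\mathbb E\delta(u)^2\le\mathbb E\|u\|^2+\mathbb E\|Du\|^2$.*

## 3. Estimators of $\Theta$, $H$, $Q$ and $q$

Let $E(u)=e^{-\Theta u}1_{u\ge0}$. The stationary solution $Y_t=\int E(t-s)\sigma\,dZ_s$ satisfies
$$X_t=Y_t-e^{-\Theta t}Y_0.\tag{3.1}$$
For any symmetric matrix $Q$, not necessarily nonnegative, define
$$K_{\Theta,Q}(u)=\int E(u+s)QE(s)^\top ds,\qquad P=K_{\Theta,Q}(0).$$
Thus $K(u)=e^{-\Theta u}P$ for $u\ge0$, $K(-u)=K(u)^\top$, and $\Theta P+P\Theta^\top=Q$. For $Q=\sigma\sigma^\top$, the rank condition in (A) says that $P$ is positive definite.

The distributional derivative $K''$ is a finite measure with exponential tails. For $0<H\le1$ put
$$\mathcal R_H[K](t)=\frac12\int|t-u|^{2H}K''(du),\qquad R_{\Theta,H,Q}=\mathcal R_H[K_{\Theta,Q}].\tag{3.2}$$
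This is smooth in the parameters and linear in $Q$. Integration by parts gives $Y_t=\int E'(du)\sigma Z_{t-u}$, and the measure $E'$ has total mass zero. Hence
$$\mathbb E[Y_tY_0^\top]=-\frac12\iint|t-u+v|^{2H}E'(du)\,Q\,E'(dv)^\top=R_{\Theta,H,Q}(t).$$
Since $K''$ annihilates affine functions, Taylor's formula on $|u|\le|t|/2$ gives, locally uniformly in the parameters,
$$|R_{\Theta,H,Q}(t)|\le C(1+|t|)^{2H-2}.\tag{3.3}$$
For $1/2<H\le1$ we also have
$$R_{\Theta,H,Q}(j)=H(2H-1)\iint E(j-s)QE(-t)^\top|s-t|^{2H-2}ds\,dt.\tag{3.4}$$

Define
$$\eta_{j,n}=\frac1n\sum_{k=1}^nX_{k+j}X_k^\top,\qquad H_{m,p}=H+\frac mp(1-H),\qquad \tau_n=n^{-1/2}e^{\sqrt{\log n}}.$$
We begin with a refinement of the ergodic theorem.

**Theorem 3.1.** *Assume (A). There are symmetric random matrices $A_{1,n},\dots,A_{q,n}$, not depending on $j$, such that for every $j\ge0$*
$$\eta_{j,n}=R_{\Theta,H,Q}(j)+\sum_{m=1}^qR_{\Theta,H_{m,q},A_{m,n}}(j)+\rho_{j,n},\tag{3.5}$$
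*with the following properties.*

*(i) Almost surely, $|\rho_{j,n}|=o(\tau_n)$ and $|A_{m,n}|=O(n^{-c})$ for some $c>0$.*

*(ii) If $q\ge2$, then $(\tau_n+\sum_{m\ge2}|A_{m,n}|)/|A_{1,n}|\to0$ in probability.*

**Proof.** By (3.1), replacing $X$ by $Y$ changes $\eta_{j,n}$ by $O(1/n)$ in $L^2$. We shall obtain (3.5) with
$$\rho_{j,n}=\frac1n\sum_{k=1}^n\xi_{j,k}+O_{L^2}(1/n),\tag{3.6}$$
where $(\xi_{j,k})_k$ is centered and stationary with summable covariances. If $H<1/2$, take $A_{1,n}=0$ and $\xi_{j,k}=Y_{k+j}Y_k^\top-R_{\Theta,H,Q}(j)$. Summability follows from Wick's formula and (3.3).

Now let $H>1/2$. Consider the triples $\iota=(m,l,l')$ with $1\le m\le q$, where $l=l'$ unless $m=q$. For a function $\nu$ on $\mathbb R^2$ set, entrywise if $\nu$ is matrix valued,
$$U^\iota_k(\nu)=I_{2m}\Big(\iint\nu(s,t)\,(\varphi^l_{k+s})^{\otimes m}\otimes(\varphi^{l'}_{k+t})^{\otimes m}ds\,dt\Big).\tag{3.7}$$
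By (2.1) and the product formula,
$$Y_{k+j}Y_k^\top-R_{\Theta,H,Q}(j)=\sum_\iota U^\iota_k(\mu^\iota_j),$$
where $\kappa_m=\kappa^2(q-m)!\binom qm^2$ and
$$\mu_j^\iota(s,t)=\kappa_mE(j-s)\sigma_l\sigma_{l'}^\top E(-t)^\top|s-t|^{-(q-m)\beta}.$$
Write $\mathbf 1$ for the indicator of $[0,1]^2$, and define
$$\xi_{j,k}=\sum_\iota U^\iota_k\Big(\mu^\iota_j-\mathbf 1\iint\mu^\iota_j\Big),\qquad 
A_{m,n}=\frac{\kappa_m}{H_{m,q}(2H_{m,q}-1)}\sum_{l,l'}\frac{\sigma_l\sigma_{l'}^\top}n\sum_{k=1}^nU_k^{(m,l,l')}(\mathbf 1),$$
the sums running over the allowed triples. The variable $U_k^{(m,l,l')}(\mathbf 1)$ is symmetric in $l,l'$, so $A_{m,n}$ is symmetric. Since $(q-m)\beta=2-2H_{m,q}$, formula (3.4) gives (3.5) and (3.6).

The kernels defining $\xi_{j,k}$ have integral zero, so the covariances are summable by Lemma A.1. The same lemma gives
$$\|A_{m,n}\|_2^2\le \frac Cn\sum_{k=1}^nk^{-2m\beta}=O(n^{-2c})\quad\text{for every }c<\min(m\beta,\tfrac12).\tag{3.8}$$
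In all cases $\|\rho_{j,n}\|_2=O(n^{-1/2})$. Proposition 2.1(2) and the Borel–Cantelli lemma now give (i).

If $q\ge2$, then $\beta<1/2$. The sequences $U^{(1,l,l)}(\mathbf 1)$, $l\le r$, are independent, with lag $k$ covariance
$$2\Big(\iint_{[0,1]^2}|k+s-t|^{-\beta}ds\,dt\Big)^2\ge2(1+|k|)^{-2\beta}.$$
Thus $\operatorname{tr}A_{1,n}$ lies in the second chaos and has norm at least $cn^{-\beta}$. By Proposition 2.1(3), $\mathbb P(|A_{1,n}|\ge n^{-\beta-\epsilon})\to1$ for every $\epsilon>0$. Taking $\beta+\epsilon<\min(2\beta,\frac12)$ and using (3.8) proves (ii). ∎

The expansion (3.5) tells us which equations to fit. Let $\mathcal O$ be the open set of triples $\vartheta=(\Theta,H,Q)$ such that the eigenvalues of $\Theta$ have positive real parts, $0<H<1$, $Q$ is symmetric and $P$ is positive definite. Under (A) the true parameter lies in $\mathcal O$, even if $Q$ is singular. The function
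$$\Pi(\vartheta)=|\vartheta|+1/\operatorname{dist}(\vartheta,\mathcal O^c)$$
is locally Lipschitz on $\mathcal O$ and has compact sublevel sets.

For a trial order $p$, let $L_p=4d(p+3)$ and $\eta_n=(\eta_{j,n})_{0\le j\le L_p}$. For symmetric matrices $a=(a_1,\dots,a_p)$ define
$$f_p(\vartheta,a)=\Big(R_{\Theta,H,Q}(j)+\sum_{m=1}^pR_{\Theta,H_{m,p},a_m}(j)\Big)_{0\le j\le L_p}.$$
With $\ell_n=1/\log n$, let $\hat z_{n,p}=(\hat\vartheta_{n,p},\hat a_{n,p})$ be a measurable minimizer of
$$(\vartheta',a)\longmapsto|\eta_n-f_p(\vartheta',a)|+\ell_n|a|+\ell_n^2\,\Pi(\vartheta').\tag{3.9}$$
It exists because (3.9) is continuous with compact sublevel sets. As in the square-root lasso [4], the residual is not squared. This keeps the penalty out of the limit law. Finally, put $e_{n,p}=\eta_n-f_p(\hat z_{n,p})$ and
$$\tilde q_n=\min\{1\le p\le\log n:\ |e_{n,p}|\le\tau_n\},\qquad 
\tilde\vartheta_n=(\tilde\Theta_n,\tilde H_n,\tilde Q_n)=\hat\vartheta_{n,\tilde q_n},\tag{3.10}$$
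with $\tilde q_n=1$ if the set is empty. The estimator uses $n+O(\log n)$ observations.

Let $\vartheta$ be the true parameter and $J_p$ the Jacobian of $f_p$ at $(\vartheta,0)$. For $1\le p\le q$, Lemma B.4 shows that $J_p$ is injective. Write $J_p^+=(J_p^\top J_p)^{-1}J_p^\top$.

**Lemma 3.2.** *Assume (A) and let $1\le p\le q$. Almost surely, $\hat z_{n,p}\to(\vartheta,0)$. On this event, whenever $\eta_n=f_p(z_n)+w_n$ with $z_n\to(\vartheta,0)$,*
$$\hat z_{n,p}-z_n=J_p^+w_n+o(|w_n|),\qquad e_{n,p}=(I-J_pJ_p^+)w_n+o(|w_n|).\tag{3.11}$$

**Proof.** We drop the index $p$. By Theorem 3.1(i), the value of (3.9) at $(\vartheta,0)$ is $\ell_n^2(\Pi(\vartheta)+o(1))$. Hence $\Pi(\hat\vartheta_n)$ is bounded, $\hat a_n\to0$ and $e_n\to0$. So $\hat\vartheta_n$ stays in a compact subset of $\mathcal O$, and every limit point $\vartheta'$ satisfies $R_{\vartheta'}(j)=R_\vartheta(j)$ for $0\le j\le L_p$. Lemma B.3 gives $\vartheta'=\vartheta$.

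Near $(\vartheta,0)$ the penalty is $C\ell_n$-Lipschitz. If $e_n\ne0$, the first term of (3.9) has gradient $-f'(\hat z_n)^\top e_n/|e_n|$ at $\hat z_n$. Minimality therefore gives $|f'(\hat z_n)^\top e_n|\le C\ell_n|e_n|$, which also holds if $e_n=0$. Thus $J^+e_n=o(|e_n|)$.

With $\Delta_n=\hat z_n-z_n$, smoothness of $f$ gives $e_n=w_n-J\Delta_n+o(|\Delta_n|)$. Applying $J^+$ yields $\Delta_n=J^+w_n+o(|w_n|+|\Delta_n|)$. Hence $|\Delta_n|=O(|w_n|)$, and (3.11) follows. ∎

**Theorem 3.3.** *Under (A), $\tilde\vartheta_n\to\vartheta$ almost surely and $\mathbb P(\tilde q_n=q)\to1$.*

**Proof.** Apply Lemma 3.2 with $p=q$, $z_n=(\vartheta,(A_{m,n})_m)$ and $w_n=\rho_n:=(\rho_{j,n})_j$. It gives $|e_{n,q}|=o(\tau_n)$ almost surely. So $\tilde q_n\le q$ eventually, and strong consistency follows from Lemma 3.2.

Let $1\le p<q$, and apply (3.11) with $z_n=(\vartheta,0)$. The number $H_{1,q}$ differs from all the $H_{m,p}$. By Lemma B.4, the linear map
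$$a\longmapsto(I-J_pJ_p^+)\big(R_{\Theta,H_{1,q},a}(j)\big)_{0\le j\le L_p}$$
is therefore injective on symmetric matrices. By (3.5), almost surely for large $n$,
$$|e_{n,p}|\ge c|A_{1,n}|-C\Big(\tau_n+\sum_{m\ge2}|A_{m,n}|\Big).$$
Theorem 3.1(ii) gives $\mathbb P(|e_{n,p}|\le\tau_n)\to0$. ∎

## 4. Central limit theorem

We first treat the remainder in (3.5). Regard $\rho_n=(\rho_{j,n})_{0\le j\le L_q}$ and $\xi_k=(\xi_{j,k})_{0\le j\le L_q}$ as vectors.

**Theorem 4.1.** *Under (A), the series $\Sigma=\sum_{k\in\mathbb Z}\mathbb E[\xi_0\xi_k^\top]$ converges absolutely, $n\operatorname{Cov}(\rho_n)\to\Sigma$, and $\sqrt n\rho_n\xrightarrow{d}N(0,\Sigma)$.*

**Proof.** By (3.6) it suffices to consider $n^{-1/2}\sum_{k\le n}\xi_k$. For $H>1/2$, apply Lemmas A.1 and A.2. For $H<1/2$, use (3.3), Wick's formula, Proposition 2.1(4) with $G_k=(Y_k,\dots,Y_{k+L_q})$, and the Cramér–Wold device. ∎

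Let $M$ consist of the rows of $J_q^+$ that correspond to $\vartheta$. Our main result is the following.

**Theorem 4.2.** *Let $d,q\ge1$, let $X$ solve (1.1), and assume (A). The strongly consistent estimator (3.10) satisfies*
$$\sqrt n\,\big(\tilde\Theta_n-\Theta,\ \tilde H_n-H,\ \tilde Q_n-Q\big)\xrightarrow{d}N(0,\tilde\Sigma),\qquad\tilde\Sigma=M\Sigma M^\top.$$
*If $Q$ is invertible, then $\tilde\Sigma$ is positive definite.*

**Proof.** Lemma 3.2, applied as at the start of the proof of Theorem 3.3, gives $\hat\vartheta_{n,q}-\vartheta=M\rho_n+o(|\rho_n|)$. Theorem 4.1 and $\mathbb P(\tilde q_n=q)\to1$ give the convergence.

Suppose that $Q$ is invertible, and let $v=(\dot\Theta,\dot H,\dot Q)\ne0$. This variation of $\vartheta$ is induced by the variation $\bar v=(\dot\Theta,\dot H,\frac12\dot QQ^{-1}\sigma)$ of $(\Theta,H,\sigma)$. Keep $M$ fixed and set $\Phi_n=v^\top M\eta_n$.

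We have $MJ_q=(I,0)$, so $M$ annihilates the sum over $m$ in (3.5). Hence $n\operatorname{Var}\Phi_n\to v^\top\tilde\Sigma v$. By (3.1) and (3.2), $\mathbb E[X_{k+j}X_k^\top]-R_\vartheta(j)$ and its parameter derivatives tend to zero as $k\to\infty$. Hence $\partial_{\bar v}\mathbb E\Phi_n\to|v|^2$. Lemma C.2 now gives $|v|^2\le C|\bar v|(v^\top\tilde\Sigma v)^{1/2}$. ∎

**Remark 4.3.**

1. For $d=q=1$, the estimator eventually uses the lags $0,\dots,16$, whereas [8] uses three. We have not tried to minimize the number of lags, and we do not claim that $\tilde\Sigma$ is the efficient covariance.
2. For $q\ge2$, the equations of [8] cannot be kept unchanged. When $d=1$, Theorem 3.1 gives $\sqrt n|\eta_{0,n}-R_\vartheta(0)|\to\infty$ in probability. So no estimator that matches the sample variance exactly is $\sqrt n$-consistent.

The next theorem, proved in Appendix C, shows that the rate and the hypotheses are sharp.

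**Theorem 4.4.**

*(a) Assume (A) and fix $q$ and $r$. There are a ball around $(\Theta,H,\sigma)$ and a constant $C$ such that the laws of $(X_1,\dots,X_n)$ at any two points $x,x'$ of the ball are at total variation distance at most $C\sqrt n|x-x'|$.*

*Consequently, let $g$ be a smooth real function of $(\Theta,H,\sigma)$ with nonzero gradient at the center, such as an entry of $\Theta$, $H$ or $\operatorname{tr}Q$. There is $c>0$ such that, for large $n$, every estimator of $g$ errs by at least $c/\sqrt n$ with probability at least $1/4$ at some point of the ball.*

*(b) If the rank condition fails, the law of $(X_t)_{t\ge0}$ does not determine $\Theta$.*

*(c) Let $q=1$, and let the $n$-th sample have Hurst parameter $H_n\to1/2$.*

- *Suppose that $n(H_n-\frac12)^2\to\infty$ and that a compact set $\mathcal K\subset\mathcal O$ contains all the true parameters $(\Theta,H_n,Q)$. Then minimizing $\sum_{j=0}^{12d}|\eta_{j,n}-R_{\vartheta'}(j)|^2$ over $\vartheta'\in\mathcal K$ gives an estimator that converges to $\Theta$ in probability.*
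- *Suppose that $\liminf n(H_n-\frac12)^2<\infty$ and $d\ge2$. Then there are $\Theta\ne\Theta'$ such that, with $\sigma=I$, no estimator of the drift is consistent for both.*

## Appendix A. Detailed computations

Here $H>1/2$. Fix $c_0>0$ smaller than the real parts of the eigenvalues of $\Theta$. For $\iota=(m,l,l')$, all the kernels used in Section 3 satisfy
$$|\nu(s,t)|\le C_0e^{-c_0(|s|+|t|)}|s-t|^{-(q-m)\beta}.\tag{A.1}$$
Take a smooth function $0\le\zeta\le1$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $T\in[1,\infty]$, define $U_k^{\iota,T}$ by (3.7) with $\varphi^T(u)=\varphi(u)\zeta(u/T)$ in place of $\varphi$. Thus $U_k^{\iota,\infty}=U_k^\iota$. Terms with different $m$ are orthogonal.

**Lemma A.1.** *Let $\iota,\iota'$ have the same $m$, and let $\nu,\nu'$ satisfy (A.1). Then*
$$\big|\mathbb E[U_0^{\iota,T}(\nu)U_k^{\iota',T'}(\nu')]\big|\le C(1+|k|)^{-2m\beta}.$$
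*If $\iint\nu=0$, the exponent improves to $-2m\beta-1$. The constant does not depend on $T,T'$, and depends on $\nu,\nu'$ only through $C_0$.*

**Proof.** Put $\gamma(t)=\int\varphi^T(u)\varphi^{T'}(u+t)\,du$. Uniformly in $T$, we have $0\le\varphi^T\le\varphi$ and $|(\varphi^T)'(u)|\le C\varphi(u)/u$ for $u>0$. Differentiating the factor with the larger argument, we get
$$0\le\gamma(t)\le|t|^{-\beta},\qquad|\gamma'(t)|\le C|t|^{-\beta-1}.\tag{A.2}$$
Write $w=(s,t,s',t')$, with $\ell^1$ norm $\|w\|$. By the isometry, the covariance is a linear combination, with combinatorial coefficients, of the integrals $\int\nu(s,t)\nu'(s',t')\Psi_k(w)\,dw$, where $0\le a\le m$ and
$$\Psi_k(w)=[\gamma(k+s'-s)\gamma(k+t'-t)]^a\,[\gamma(k+t'-s)\gamma(k+s'-t)]^{m-a}.$$
By the weighted arithmetic–geometric mean inequality, the integrand is bounded by $C_0^2e^{-c_0\|w\|}$ times
$$(|s-t||s'-t'|)^{-q\beta}+(|k+s'-s||k+t'-t|)^{-q\beta}+(|k+t'-s||k+s'-t|)^{-q\beta}.$$
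Since $q\beta<1$, the integral of this sum against $e^{-c_0\|w\|/2}$ is bounded uniformly in $k$. This bound shows that the kernels in (3.7) are square integrable and justifies the uses of Fubini's theorem. It also shows that the covariance is bounded and that the region $\|w\|>|k|/2$ contributes $O(e^{-c_0|k|/4})$.

For $k\neq0$ and $\|w\|\le|k|/2$, (A.2) gives
$$\Psi_k(w)\le C|k|^{-2m\beta},\qquad|\Psi_k(w)-\Psi_k(0)|\le C\|w\|\,|k|^{-2m\beta-1}.$$
The first bound proves the first claim. If $\iint\nu=0$, the integral of $\nu\nu'$ over $\|w\|\le|k|/2$ is minus its integral over the complement, so it is $O(e^{-c_0|k|/4})$. We may therefore subtract $\Psi_k(0)$, and the second bound proves the second claim. ∎

**Lemma A.2.** *Let $V_k$ be a finite vector with entries $U_k^\iota(\nu)$, where each $\nu$ satisfies (A.1) and has integral zero. Then $n^{-1/2}\sum_{k=1}^nV_k\xrightarrow{d}N(0,\sum_{k\in\mathbb Z}\mathbb E[V_0V_k^\top])$.*

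**Proof.** For finite $T$, let
$$\nu^T=\nu1_{[-T,T]^2}-\mathbf 1\iint_{[-T,T]^2}\nu.$$
These kernels have integral zero, satisfy (A.1) uniformly in $T$, and converge pointwise to $\nu$. Let $V_k^T$ have entries $U_k^{\iota,T}(\nu^T)$. Dominated convergence gives $V_k^T\to V_k$ in $L^2$.

The vector $V_k^T$ depends only on the increments of $W$ in $[k-3T,k+T]$. So $(V^T_k)_k$ is stationary and finitely dependent, and it satisfies the central limit theorem with covariance $\sum_k\mathbb E[V_0^T(V_k^T)^\top]$ (see [7, Theorem 6.4.2]).

By Lemma A.1, all covariances and cross-covariances of $V^T$ and $V$ at lag $k$ are bounded by $C(1+|k|)^{-1-2\beta}$, uniformly in $T$. By dominated convergence, the limiting covariances converge as $T\to\infty$, and
$$\sup_n\mathbb E\Big|n^{-1/2}\sum_{k=1}^n(V_k-V_k^T)\Big|^2\le\sum_{k\in\mathbb Z}\big|\mathbb E\langle V_0-V_0^T,V_k-V_k^T\rangle\big|\longrightarrow0.$$
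Letting $n\to\infty$ and then $T\to\infty$ in the characteristic functions completes the proof. ∎

## Appendix B. Injectivity of the moment map and of its Jacobian

**Lemma B.1.** *Let $V(x)=\sum_ix^{a_i}p_i(\log x)$, with real exponents and real polynomials satisfying $\sum_i(1+\deg p_i)\le s$. Let $w>0$ almost everywhere. If $\int_0^\infty e^{-tx}w(x)V(x)\,dx$ converges absolutely and vanishes for $s$ consecutive integers $t$, then $V\equiv0$.*

**Proof.** Otherwise $V$ has at most $s-1$ positive zeros [16, Part V, Problem 75]. Let $x_1,\dots,x_k$ be its sign changes and $t_0$ the first of the integers. The function $e^{-t_0x}w(x)V(x)\prod_i(e^{-x}-e^{-x_i})$ has constant sign and is nonzero almost everywhere. Expanding the product shows that its integral is zero, a contradiction. ∎

Let $\Lambda$ be a list of $N$ complex numbers with positive real parts, invariant under conjugation. Define a polynomial and a filter by
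$$\chi(z)=\prod_{\lambda\in\Lambda}(z^2-\lambda^2),\qquad \mathcal A=\prod_{\lambda\in\Lambda}\mathcal A_\lambda,\qquad \mathcal A_\lambda g(t)=g(t+1)+g(t-1)-2\cosh(\lambda)g(t).$$
Put also
$$B(x)=\prod_{\lambda\in\Lambda}\frac{2(\cosh x-\cosh\lambda)}{x^2-\lambda^2},\qquad c_H=\frac{H(2H-1)}{\Gamma(2-2H)}.$$
For real $x$, a real $\lambda$ contributes a positive factor to $B$, and a conjugate pair contributes a squared modulus. Since $B$ is entire and nonzero, $B>0$ almost everywhere on $\mathbb R$. On $(0,1)$, $c_H$ vanishes only at $H=1/2$.

**Lemma B.2.** *Let $K$ be a continuous matrix function, smooth off $0$, which together with its first two derivatives off $0$ is $O(e^{-c|u|})$. Suppose that $T(z)=\chi(z)\int e^{-zu}K(u)\,du$, $z\in i\mathbb R$, is a polynomial. Then $\deg T\le2N-2$, and for $0<H<1$ and $t>N$,*
$$\mathcal A\,\mathcal R_H[K](t)=c_H\int_0^\infty e^{-tx}B(x)\,x^{1-2H}\,T(-x)\,dx.\tag{B.1}$$

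**Proof.** The degree bound holds because $K''$ is a finite measure. The exponential spline $b_\lambda(u)=\lambda^{-1}\sinh(\lambda(1-|u|)_+)$ satisfies
$$b_\lambda''-\lambda^2b_\lambda=\delta_1+\delta_{-1}-2\cosh(\lambda)\delta_0.$$
Let $b$ be the convolution of the $b_\lambda$. It is supported in $[-N,N]$, it satisfies $\int b(u)e^{xu}du=B(x)$, and $\mathcal A$ is convolution with $\chi(\partial)b$. By hypothesis $\chi(\partial)K=T(\partial)\delta_0$, so $\mathcal AK=T(\partial)b$.

For $t>N$, the function $|t-\cdot|^{2H}$ is smooth near the support of $b$. Hence
$$\mathcal A\,\mathcal R_H[K](t)=\int b(u)\,(T(\partial)g)(t-u)\,du,$$
where, for $y>0$,
$$g(y)=H(2H-1)y^{2H-2}=c_H\int_0^\infty e^{-yx}x^{1-2H}dx.$$
Differentiation under the integral and Fubini's theorem give (B.1). ∎

We have
$$\int e^{-zu}K_{\Theta,Q}(u)\,du=S(z):=(\Theta+z)^{-1}Q(\Theta^\top-z)^{-1}.\tag{B.2}$$
So Lemma B.2 applies to $K_{\Theta,Q}$ if $\Lambda$ contains the eigenvalues of $\Theta$ with multiplicity. It applies to the first parameter derivatives of $K_{\Theta,Q}$ if $\Lambda$ contains them twice.

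**Lemma B.3.** *Let $\vartheta,\vartheta'\in\mathcal O$ with $H\ne1/2$. If $R_\vartheta(j)=R_{\vartheta'}(j)$ for $0\le j\le12d$, then $\vartheta=\vartheta'$.*

**Proof.** Let $\Lambda$ list the eigenvalues of both $\Theta$ and $\Theta'$, so that $N=2d$. Let $T_1,T_2$ be the polynomials attached to $K_{\Theta,Q}$ and $K_{\Theta',Q'}$. For $t=2d+1,\dots,10d-2$, the filter uses only lags between $1$ and $12d-2$. For these $8d-2$ integers, (B.1) gives $\int_0^\infty e^{-tx}BV\,dx=0$, where
$$V(x)=c_Hx^{1-2H}T_1(-x)-c_{H'}x^{1-2H'}T_2(-x).\tag{B.3}$$
Each entry of $V$ is a combination of at most $8d-2$ powers of $x$. By Lemma B.1, $V\equiv0$.

Now $T_1(0)=\chi(0)\Theta^{-1}Q(\Theta^\top)^{-1}\ne0$, and likewise $T_2(0)\ne0$. Since $c_H\ne0$, letting $x\downarrow0$ forces $H'=H$. Thus $T_1=T_2$ and $K_{\Theta,Q}=K_{\Theta',Q'}$. It follows that $P=P'$ and $e^{-\Theta u}P=e^{-\Theta'u}P$ for all real $u\ge0$. As $P$ is invertible, $\Theta=\Theta'$, and then $Q=Q'$. ∎

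**Lemma B.4.** *Let $\vartheta\in\mathcal O$ with $H\neq1/2$, and let $p\ge1$. If $H>1/2$, let $\mathcal E\subset(H,1]$ contain $1$ and have at most $p+1$ elements. If $H<1/2$, let $\mathcal E=\{1\}$. Let $\dot R$ be the derivative of $R_\vartheta$ in a direction $(\dot\Theta,\dot H,\dot Q)$, and let $a_y$, $y\in\mathcal E$, be symmetric matrices. If*
$$\dot R(j)+\sum_{y\in\mathcal E}R_{\Theta,y,a_y}(j)=0\qquad(0\le j\le L_p),\tag{B.4}$$
*then $\dot\Theta$, $\dot H$, $\dot Q$ and all the $a_y$ vanish.*

**Proof.** Let $\Lambda$ list the eigenvalues of $\Theta$ twice, so that $N=2d$. Let $T$, $\dot T$ and $T_y$ be the polynomials attached to $K=K_{\Theta,Q}$, its derivative $\dot K$, and $K_{\Theta,a_y}$. We have $\dot R=\mathcal R_H[\dot K]+\dot H\,\partial_H\mathcal R_H[K]$. The term $y=1$ in (B.4) is the constant $\Theta^{-1}a_1(\Theta^\top)^{-1}$.

Apply $\mathcal A$ to (B.4), and take a first difference to remove that constant. By (B.1) and its derivative in $H$,
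$$\int_0^\infty e^{-tx}(1-e^{-x})B(x)V(x)\,dx=0\qquad(2d+1\le t\le L_p-2d-1),$$
where
$$V(x)=x^{1-2H}\big[c_H\dot T(-x)+\dot H(\partial_Hc_H-2c_H\log x)T(-x)\big]+\sum_{y\in\mathcal E\setminus\{1\}}c_yx^{1-2y}T_y(-x).$$
There are $4d(p+2)-1$ values of $t$, so Lemma B.1 applies to each entry with $s=(4d-1)(p+2)$. Hence $V\equiv0$.

The logarithmic terms give $\dot H=0$. The exponents $1-2H$ and $1-2y$, $y<1$, are distinct modulo $1$, and $c_H$ and the $c_y$ are nonzero. Therefore $\dot T=0$ and $T_y=0$. By (B.2), $a_y=0$ for $y<1$.

From $\dot K=0$ we get $\dot P=0$ at $u=0$. The right derivative at $0$ then gives $\dot\Theta P=0$. So $\dot\Theta=0$ and $\dot Q=0$. Finally, (B.4) gives $a_1=0$. ∎

## Appendix C. Sharpness of the rate and of the hypotheses

In this appendix the parameter is $(\Theta,H,\sigma)$, and constants are uniform in $n$ and on a small ball around a given point. We use the recursion
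$$X_k=e^{-\Theta}X_{k-1}+\varepsilon_k,\qquad\varepsilon_k=\int_{k-1}^kE(k-s)\sigma\,dZ_s=Y_k-e^{-\Theta}Y_{k-1}.\tag{C.1}$$

**Lemma C.1.** *Let $q=1$ and $0<H<3/4$, and assume the rank condition. The covariance matrix $\Gamma_n$ of $(X_1,\dots,X_n)$ satisfies $\Gamma_n\ge cI$ and $|\partial_v\Gamma_n|^2\le Cn|v|^2$.*

**Proof.** The spectral density of $(Y_k)$ on $[-\pi,\pi]$ is
$$F(\omega)=\frac{\Gamma(2H+1)\sin(\pi H)}{2\pi}\sum_{k\in\mathbb Z}|\omega+2\pi k|^{1-2H}S(i(\omega+2\pi k)).$$
All the terms are nonnegative definite, and those with $k=1,\dots,d$ have a positive definite sum. Indeed, for a null vector $y$ of that sum, the polynomial $y^*\operatorname{adj}(\Theta+z)\sigma$ has degree less than $d$ and has $d$ zeros. So $y^*\Theta^j\sigma=0$ for all $j$, and $y=0$. By compactness, $F\ge cI$.

Since $H<3/4$, $F$ and its parameter derivatives are bounded in $L^2$. Both properties pass to the spectral density of $(\varepsilon_k)$, because $I-e^{-\Theta}e^{-i\omega}$ is invertible. By Parseval's identity, the covariance matrix $\Gamma^\varepsilon_n$ satisfies $\Gamma_n^\varepsilon\ge cI$, $|\Gamma_n^\varepsilon|^2\le Cn$ and $|\partial_v\Gamma_n^\varepsilon|^2\le Cn|v|^2$.

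The linear map $(\varepsilon_k)\mapsto(X_k)$, its inverse and its parameter derivatives have operator norms bounded in $n$. The claim follows. ∎

**Lemma C.2.** *Assume (A), and let $\Phi$ be a smooth function of $(X_1,\dots,X_n)$ with bounded second derivatives. Then*
$$|\partial_v\mathbb E\Phi|\le C\sqrt n\,|v|\,(\operatorname{Var}\Phi)^{1/2}.$$

**Proof.** Let $|v|=1$. If $H<1/2$, Lemma C.1 bounds the Fisher information $\frac12\operatorname{tr}[(\Gamma_n^{-1}\partial_v\Gamma_n)^2]$ by $Cn$, and the claim is the Cramér–Rao inequality. For $H>1/2$ we use Malliavin integration by parts, realizing all parameters on the same $W$ through (2.1).

*Step 1: differentiability.* For small $\epsilon>0$ and nearby parameters, $\varphi$ and $|\partial_H\varphi|$ are bounded by a multiple of $\bar\varphi(u)=u_+^{\alpha-\epsilon-1}+u_+^{\alpha+\epsilon-1}$, with $\alpha$ taken at the center of the ball. For $|t|\le1$ we have $\int\bar\varphi(u)\bar\varphi(u+t)\,du\le C|t|^{-\beta-2\epsilon}$, and $q(\beta+2\epsilon)<1$. By dominated convergence, $\varepsilon_k$ is a $C^1$ function of the parameter with values in $L^2$.

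By (C.1), the vectors $V_k=\partial_vX_k-e^{-\Theta}\partial_vX_{k-1}$ lie in the $q$-th chaos and satisfy $\|V_k\|_2\le C$. It suffices to find $u\in\mathbb D^{1,2}(\mathcal H)$ with
$$\langle D\varepsilon_k,u\rangle=V_k\quad(k\le n),\qquad\mathbb E\|u\|^2+\mathbb E\|Du\|^2\le Cn.\tag{C.2}$$
Indeed, (C.2) gives $\langle DX_k,u\rangle=\partial_vX_k$. Then $\partial_v\mathbb E\Phi=\mathbb E\langle D\Phi,u\rangle=\mathbb E[(\Phi-\mathbb E\Phi)\delta(u)]$, and Proposition 2.1(5) completes the proof.

*Step 2: directions that move only one $\varepsilon_k$.* Split $(0,1)$ into $N=2q(2d+11)$ intervals. By analyticity and the rank condition, the vectors $E(1-s)\sigma_l$, with $s$ in any one interval and $l\le r$, span $\mathbb R^d$. We can therefore choose indices $l_i$ and smooth bumps $\psi_i\ge0$ with disjoint supports, $d$ in each interval, such that each interval yields a basis of vectors
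$$b_i=\int E(1-s)\sigma_{l_i}\psi_i(s)^q\,ds.$$
This remains true on a small ball. Let $g_i\in\mathcal H$ have $l_i$-th component
$$\frac1{b_0\Gamma(\alpha)\Gamma(1-\alpha)}\int_{-\infty}^y(y-s)^{-\alpha}\psi_i'(s)\,ds$$
and all other components zero. The beta integral gives $\langle\varphi^l_s,g_i\rangle=1_{l=l_i}\psi_i(s)$. Since $\int\psi_i'=0$, we have $|g_i(y)|\le C(1+|y|)^{-1-\alpha}$.

Put $g_{k,i}=g_i(\cdot-k+1)$. Both $\sup_y\sum_{k,i}|g_{k,i}(y)|$ and $\int|g_i|$ are bounded. By Cauchy–Schwarz, for coefficients in any Hilbert space,
$$\Big\|\sum_{k,i}c_{k,i}\otimes g_{k,i}\Big\|^2\le C\sum_{k,i}\|c_{k,i}\|^2.\tag{C.3}$$
By (2.1), $\langle D\varepsilon_{k'},g_{k,i}\rangle=0$ for $k'\ne k$. The vectors $G_{k,i}=\langle D\varepsilon_k,g_{k,i}\rangle$ are stationary in $k$, with
$$G_{1,i}=q\kappa I_{q-1}\Big(\int E(1-s)\sigma_{l_i}\psi_i(s)(\varphi_s^{l_i})^{\otimes(q-1)}ds\Big).$$

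*Step 3: the matrix $\Xi_k=\sum_iG_{k,i}G_{k,i}^\top$ satisfies $\mathbb E|\Xi_k^{-1}|^5\le C$.* For $q=1$ it is deterministic and positive definite. Let $q\ge2$, $k=1$, $0<t\le1$, and fix a unit vector $y$. Choose one index $i$ from each interval with $|y^\top b_i|\ge c$.

Shift $W$ in the Cameron–Martin direction $\sum a_ig_i$, where the sum is over these $N$ indices and $a\in[0,1]^N$. Because the bumps have disjoint supports, the shifted $y^\top G_{1,i}$ is a polynomial in $a_i$ alone. It has degree $q-1$ and deterministic leading coefficient $q\kappa y^\top b_i$. Factoring it shows that its modulus is at most $2t$ only on a set of length at most $Ct^{1/q}$.

Let $p(a)$ be the probability that $y^\top\Xi_1y\le4t^2$ after the shift. Fubini's theorem gives $\int p(a)\,da\le Ct^{N/q}$. The Cameron–Martin formula and Cauchy–Schwarz give $p(0)^2\le Cp(a)$. Hence $p(0)\le Ct^{2d+11}$.

On $\{\operatorname{tr}\Xi_1\le t^{-2}\}$, the function $y\mapsto(y^\top\Xi_1y)^{1/2}$ is $t^{-1}$-Lipschitz. Take a $t^2$-net of the sphere with at most $Ct^{-2d}$ points. Since all moments of $\operatorname{tr}\Xi_1$ are bounded,
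$$\mathbb P(\lambda_{\min}(\Xi_1)\le t^2)\le Ct^{11}+\mathbb P(\operatorname{tr}\Xi_1>t^{-2})\le Ct^{11}.$$
This proves the moment bound.

*Step 4.* Set $u=\sum_{k\le n}\sum_i(G_{k,i}^\top\Xi_k^{-1}V_k)\,g_{k,i}$. Then $\langle D\varepsilon_k,u\rangle=V_k$. Each coefficient and its Malliavin derivative are bounded by $1+|\Xi_k^{-1}|^2$ times a polynomial in the norms of the $G_{k,i}$, $V_k$ and their derivatives. The differentiation is justified by replacing $\Xi_k$ with $\Xi_k+\epsilon I$ and letting $\epsilon\downarrow0$.

By Step 3, Hölder's inequality and Proposition 2.1(2), the coefficients are bounded in $\mathbb D^{1,2}$. Now (C.3) gives (C.2). ∎

**Proof of Theorem 4.4.** (a) Integrate Lemma C.2 along the segment from $x$ to $x'$, with $0\le\Phi\le1$ smooth and compactly supported. This gives the total variation bound.

Take $x$ at the center and $x'$ at distance $1/(2C\sqrt n)$ in the direction of $\nabla g$. For large $n$, $|g(x)-g(x')|\ge2c/\sqrt n$ with some $c>0$, while the two laws are at distance at most $1/2$. The events that an estimator is within $c/\sqrt n$ of $g(x)$, respectively $g(x')$, are disjoint. So the two error probabilities add up to at least $1/2$.

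(b) There is $y\ne0$ with $y^\top e^{-\Theta s}\sigma=0$ for all $s$, so $y^\top X_t\equiv0$. The same process then solves (1.1) with drift matrix $\Theta+\epsilon yy^\top$, which is admissible for small $\epsilon$.

(c) Suppose that $n(H_n-\frac12)^2\to\infty$, and put $\vartheta_n=(\Theta,H_n,Q)$. By (3.1), (3.3) and Wick's formula, $\eta_{j,n}-R_{\vartheta_n}(j)=O_{\mathbb P}(n^{-1/2})$. The covariances of the minimizer are thus within $o_{\mathbb P}(|H_n-\frac12|)$ of the true ones. It suffices to show that $\Theta_n'\to\Theta$ for every deterministic sequence $\vartheta_n'\in\mathcal K$ with
$$R_{\vartheta'_n}(j)-R_{\vartheta_n}(j)=o(|H_n-\tfrac12|)\qquad(0\le j\le12d).$$
Pass to a subsequence with $\vartheta'_n\to(\Theta',H',Q')$. This limit has the same covariances as $(\Theta,\frac12,Q)$ at these lags, so $H'=1/2$ by Lemma B.3.

Apply the filter from the proof of Lemma B.3 to the pair $\vartheta_n,\vartheta_n'$. Divide (B.3) by $\max(|c_{H_n}|,|c_{H'_n}|)$, which is at least $c|H_n-\frac12|$. The filter, $B$ and the polynomials depend continuously on the parameters, and $B(x)\le Ce^{2dx}$. Along a further subsequence, dominated convergence gives
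$$\int_0^\infty e^{-tx}B(x)\,[c_1T_1(-x)-c_2T_2(-x)]\,dx=0\qquad(2d+1\le t\le10d-2)$$
for some numbers with $\max(|c_1|,|c_2|)=1$. By Lemma B.1, $c_1K_{\Theta,Q}=c_2K_{\Theta',Q'}$. Thus $c_1P=c_2P'$ is invertible, and $\Theta'=\Theta$.

For the converse, take $\sigma=I$, $\Theta=I$ and
$$\Theta'=\begin{pmatrix}1&-2\pi\\2\pi&1\end{pmatrix}\oplus I_{d-2}.$$
Then $e^{-\Theta}=e^{-\Theta'}$, and $e^se^{-\Theta's}$ is orthogonal for all $s$. By (C.1), the two sampled processes have the same law when $H=1/2$.

By Lemma C.1, their covariance matrices at $H_n$ satisfy $\Gamma_n,\Gamma_n'\ge cI$ and $|\Gamma_n-\Gamma_n'|^2\le Cn(H_n-\frac12)^2$. The sum of the two Kullback–Leibler divergences is
$$\tfrac12\operatorname{tr}\big[\Gamma_n^{-1}(\Gamma_n'-\Gamma_n)(\Gamma_n')^{-1}(\Gamma_n'-\Gamma_n)\big]\le Cn(H_n-\tfrac12)^2.$$
Along a subsequence this is bounded by some $C_1$, so the total variation distance is at most $1-\frac12e^{-C_1}$ by [12, Lemma 2.6]. An estimator consistent for both drifts would force this distance to tend to $1$. ∎
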